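# Full Rank Interval Jacobians and Solution Arcs of Arbitrarily Large Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interval step controls for continuation methods accept a step when an interval Jacobian matrix, restricted to a corrector manifold, is regular. We drop the corrector manifold, and assume only that a Lipschitz map $H:\mathbf R^{n+1}\to\mathbf R^n$ has its Jacobian matrix in an interval matrix all of whose members have rank $n$. The zeros of $H$ then form a single arc. We prove that (i) for every $d\ge2$ this arc can have Hausdorff dimension at least $d$, with $n=O(d^9)$, even if each equation is either linear or a scalar relation $v=f(u)$; (ii) finitely many steps with Lipschitz corrector manifolds and regular interval Jacobians cannot then cover even a neighborhood of one point of the arc; and (iii) under this rank hypothesis, there is no implicit function theorem with a Hölder exponent independent of $n$. For the same interval matrices, smooth systems with second derivatives bounded by $m$ can have arcs of length at least a constant times $m^{d-1}$ in a fixed ball.

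## 1. MOTIVATION AND INTRODUCTION

Background on continuation methods can be found in [1], and on interval matrices in [14]. The object of a continuation method is to follow an arc in

$$(1.1)\qquad \mathbf Z=\{Y\in\mathbf R^{n+1}\mid H(Y)=0\},\qquad H:\mathbf R^{n+1}\to\mathbf R^n .$$

Kearfott [10] gave a step control which cannot jump from one arc to another; see also [11]. One chooses a family $r(\delta,\cdot)$ of $n$-dimensional corrector manifolds, and applies an interval Newton test to the square systems $H(r(\delta,X))=0$ for a whole interval of stepsizes $\delta$. Later validated methods, such as [5], [7], and [13], likewise verify a square system depending on a parameter.

Kearfott concludes that every full rank system with a Lipschitz Jacobian matrix can in principle be followed in this way. He also remarks that his conditions on the corrector manifolds have not been shown to be necessary. His test, however, uses only an enclosure of the Jacobian matrix, and such an enclosure exists as soon as $H$ itself is Lipschitz. This suggests a question. *If the $n\times(n+1)$ interval Jacobian matrix has full rank, what can the arc look like, and is there always a corrector manifold with which to follow it?*

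A weaker hypothesis is familiar in nonsmooth analysis: Clarke's generalized Jacobian has maximal rank. For square systems it gives a Lipschitz inverse [4]. For underdetermined systems it gives openness [15], a continuous right inverse [2], and approximation by smooth fibrations [12]. Izmailov [9] and Bartl and Fabian [3] showed that a compact convex set of surjective matrices need not be nonsingular on any common subspace. That excludes one method of proof, but does not determine the geometry of the solution set.

The interval hypothesis is much more restrictive than Clarke's, since the rank must survive when all entries vary *independently*. In particular, each equation may take its gradient from a different point. For one or two equations this forces a corrector hyperplane to exist (see the end of Section 2). One might therefore expect it to make the arc rectifiable, or at least to bound its dimension independently of $n$.

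Our main result is that it does neither. For every $d\ge2$, we construct a Lipschitz system of $O(d^9)$ equations whose interval Jacobian matrix has full rank and whose solution arc has dimension at least $d$. The nonconstant entries of its Jacobian matrix are derivatives of different functions of different variables, so the entries really are independent. These systems are not continuously differentiable, and they do not contradict the theorems of [10].

In Section 2, we establish what the rank condition does guarantee. Section 3 contains the construction. In Section 4, we derive the consequences for step controls and implicit functions, and in Section 5 we summarize.

## 2. THE UNDERLYING RANK CONDITION

Interval matrices are written in boldface, and $|\cdot|$ is the Euclidean norm. An $n\times(n+1)$ interval matrix has *full rank* if each of its members has rank $n$. We say that $H$ has *Jacobian in* $\mathbf A$ if $H$ is Lipschitz and $H'\in\mathbf A$ almost everywhere. By an *arc* we mean a closed set homeomorphic to $\mathbf R$.

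**ASSUMPTION 2.1.** *The map $H:\mathbf R^{n+1}\to\mathbf R^n$ has Jacobian in an interval matrix $\mathbf A$ of full rank.*

Fix a smooth, compactly supported probability density $\varphi$, and set
$$H_\epsilon(X)=\int H(X-\epsilon V)\varphi(V)\,dV,\qquad 0<\epsilon\le1 .$$
Since $\mathbf A$ is convex, $H_\epsilon'\in\mathbf A$ everywhere. Integrating along a segment and letting $\epsilon\to0$ gives

$$(2.1)\qquad H(Y)-H(X)=A(Y-X)\quad\text{for some }A\in\mathbf A .$$

The first theorem uses smoothing, as in [12], together with the standard flow argument of Ehresmann and Moser.

**THEOREM 2.2.** *Under Assumption 2.1, $\mathbf Z$ is an arc. There is a constant $c_1$, depending only on $\mathbf A$, such that $|Y-X|\le c_1|X'-X|$ whenever $Y$ lies between $X$ and $X'$ on $\mathbf Z$. There is also a constant $c_2$ such that each point of $\mathbf Z$ is within $c_2\epsilon$ of a zero of $H_\epsilon$.*

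PROOF OF THEOREM 2.2: For $A\in\mathbf A$, let $T(A)$ be the unit vector in the kernel of $A$ which, when appended to $A$ as a last row, gives a positive determinant. Let
$$\Sigma=\{sT(A)\mid s\ge0,\ A\in\mathbf A\}.$$
This is a closed cone. If $T(A)=-T(A')$, then $T(A)$ is in the kernel of every matrix on the segment from $A$ to $A'$, and the determinant changes sign along that segment. This contradicts full rank, so $\Sigma\cap-\Sigma=\{0\}$. By compactness, there is a $c_1$ with

$$(2.2)\qquad |U|,\,|V|\le c_1|U+V|\qquad\text{for }U,V\in\Sigma .$$

By (2.1), the difference of two zeros of $H$, or of $H_\epsilon$, lies in $\Sigma\cup-\Sigma$.

Let $A^\dagger$ denote the pseudoinverse, which is bounded on $\mathbf A$, and let $\mathbf Z_1$ be the zero set of $H_1$. Solving
$$X'(s)=-H_1'(X(s))^\dagger H_1(X(0)),\qquad 0\le s\le1,$$
retracts $\mathbf R^{n+1}$ continuously onto $\mathbf Z_1$. Thus $\mathbf Z_1$ is a nonempty connected smooth curve, and it is closed as a set. Parametrize it by $Y_1(s)$, $s\in\mathbf R$, with tangent $T(H_1')$.

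The chord $Y_1(s')-Y_1(s)$ lies in $\Sigma$ for $s'$ slightly larger than $s$. By continuity, it remains in $\Sigma$ as $s'$ increases, until it vanishes. Just before vanishing it would lie in $-\Sigma$, so it never vanishes. Hence $Y_1$ is a proper embedding, with all forward chords in $\Sigma$.

The vector field $-H_\epsilon'(X)^\dagger\,\partial_\epsilon H_\epsilon(X)$ is smooth for $0<\epsilon\le1$, and is bounded by a constant $c_2$. Its flow $\Phi_\epsilon$, with $\Phi_1$ the identity, consists of diffeomorphisms satisfying
$$H_\epsilon\circ\Phi_\epsilon=H_1,\qquad |\Phi_\epsilon-\Phi_{\epsilon'}|\le c_2|\epsilon-\epsilon'| .$$
The uniform limit $\Phi$ as $\epsilon\to0$ satisfies $H\circ\Phi=H_1$. It is onto, since it maps any limit point of $\Phi_\epsilon^{-1}(X)$ to $X$. Therefore $\mathbf Z=\Phi(\mathbf Z_1)$, and the last assertion follows.

The forward chords of $\Phi_\epsilon\circ Y_1$ are nonzero and depend continuously on $\epsilon$, so they stay in $\Sigma$. The forward chords of $\Phi\circ Y_1$ therefore lie in $\Sigma$ as well, and (2.2) gives the stated inequality. In particular, the proper map $\Phi\circ Y_1$ is constant between any two parameters at which it takes the same value. Its image $\mathbf Z$ is thus homeomorphic to $\mathbf R$. ∎

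Full rank is preserved under small enlargements of $\mathbf A$. Fix a full rank interval matrix $\mathbf A'$ containing $\mathbf A$ in its interior.

**LEMMA 2.3.** *There is a $\theta>0$, depending only on $\mathbf A$ and $\mathbf A'$, with the following property. Suppose $H(0)=0$, $H$ has Jacobian in $\mathbf A$ on the ball $|X|\le\rho$, and $A\in\mathbf A$. Then some $\tilde H$ with Jacobian in $\mathbf A'$ on $\mathbf R^{n+1}$ equals $H$ for $|X|\le\theta\rho$ and equals $AX$ for $|X|\ge\rho$.*

PROOF OF LEMMA 2.3: Let $\chi(X)$ be $\eta\log(\rho/|X|)$ truncated to $[0,1]$, and set $\tilde H=AX+\chi\,(H-AX)$. We have $|\nabla\chi|\le\eta/|X|$ and $|H(X)-AX|\le|X|\operatorname{diam}\mathbf A$. Hence $\tilde H'$ is within $\eta\operatorname{diam}\mathbf A$ of $\mathbf A$. Take $\eta$ small and $\theta=e^{-1/\eta}$. ∎

Applying Theorem 2.2 to $\tilde H$ shows that every zero of $H$ sufficiently near $0$ is joined to $0$ by zeros within the ball. The required nearness is a fraction of $\rho$ depending only on the interval matrices. Thus the rank condition alone excludes path jumping.

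The independence of the entries also limits the size of the arc.

**THEOREM 2.4.** *Under Assumption 2.1, $\mathbf Z$ has Hausdorff dimension at most $\lceil (n+1)/2\rceil$.*

PROOF OF THEOREM 2.4: Split the coordinates into two sets, each of size at most $\lceil(n+1)/2\rceil$. Suppose $A\in\mathbf A$ had a nonzero null vector supported in the first set, and $A'\in\mathbf A$ had one supported in the second. Taking the first set of columns from $A$ and the second from $A'$ would give a member of $\mathbf A$ with a two-dimensional kernel. Hence one of the two sets supports no nonzero vector of $\Sigma$. Since $\Sigma$ is a closed cone, projection onto the other set of coordinates is bi-Lipschitz on $\mathbf Z$. ∎

For $n\le2$, more is true. If $n=2$, let $R_1$ and $R_2$ be the boxes over which the rows range. Full rank implies that $0$ is in the convex hull of neither $R_1\cup R_2$ nor $R_1\cup-R_2$. Separation gives vectors $U$ and $V$ such that $AU$ has signs $(+,+)$ and $AV$ has signs $(+,-)$ for all $A\in\mathbf A$. Every $A\in\mathbf A$ is then nonsingular on the plane spanned by $U$ and $V$, which serves as a corrector plane. The case $n=1$ is similar.

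## 3. SPECIFIC SYSTEMS

**THEOREM 3.1.** *For every $d\ge2$, there are an $n=O(d^9)$ and a map $H$ satisfying Assumption 2.1, with $H(0)=0$, such that every neighborhood of $0$ in $\mathbf Z$ has Hausdorff dimension at least $d$. Each equation of $H=0$ is either linear or of the form $v=f(u)$, where $u$ and $v$ are two of the unknowns.*

In Section 3.1, we choose a Cantor set of dimension $d$. In Section 3.2, we write down equations which it satisfies. In Section 3.3, we eliminate the auxiliary unknowns from the linearized equations, and in Section 3.4 we verify the rank.

### 3.1 The constants and the Cantor set.

Set
$$\sigma=2^{-1/(4d)},\qquad\lambda=\frac1{1-\sigma},\qquad\vartheta=\frac1{96\lambda},\qquad\Pi(a)=\prod_{i\ge0}(1+a\sigma^i),$$
and then
$$\kappa_0=\frac{4\lambda}{\vartheta},\qquad\Pi_0=\Pi(\kappa_0),\qquad w=\kappa_0\lambda\Pi_0^2,\qquad\kappa=w\kappa_0 .$$
Let $k=2h+1$, where $h$ is the least positive integer such that

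$$(3.1)\qquad\omega:=2k\kappa\,\Pi(\kappa)^2\sigma^h\le\frac1{8kw}.$$

In particular, $\sigma^h\le\omega$, $\sigma^k\le1/6$, and $\vartheta\sigma^{-k}\ge5w$.

We have $\lambda=O(d)$ and $\log\Pi(a)=O(d\log^2a)$ for $a\ge2$. Hence $\log w$ and $\log\kappa$ are $O(d\log^2d)$, and

$$(3.2)\qquad k=O(d^4\log^4d).$$

We distribute binary digits cyclically among $k$ coordinates. A related distribution of digits is used in [6] to construct long, partially increasing sequences. For digits $e_0,e_1,\ldots\in\{0,1\}$, let
$$z_i=\sum_{\tau\equiv i\ (\mathrm{mod}\ k)}e_\tau\,\sigma^{4\tau},\qquad i\in\mathbb Z/k\mathbb Z,$$
and let $E\subset\mathbf R^k$ be the set of all these points.

Since $\sigma^{4k}\le1/3$, the following holds for any two points of $E$. If their digits in coordinate $i$ first differ at index $\tau$, then

$$(3.3)\qquad\tfrac12\sigma^{4\tau}\le|\Delta z_i|\le\tfrac32\sigma^{4\tau}.$$

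Thus $E$ is bi-Lipschitz to the space of digit sequences with the metric $2^{-\tau/d}$, where $\tau$ is the first index of disagreement. Every neighborhood of $0$ in $E$ therefore has Hausdorff dimension $d$.

### 3.2 The equations.

A *pair* is $(i,\ell)$ with $i\in\mathbb Z/k\mathbb Z$ and $1\le\ell\le h$. It joins $i$ to $j=i+\ell$. Any two distinct indices are joined by exactly one pair. Put
$$\gamma=\sigma^{-k},\qquad\varepsilon_\ell=\vartheta\sigma^{-2\ell}/w .$$

**LEMMA 3.2.** *For each pair and each sign, there is a function $f_\pm:\mathbf R\to\mathbf R$ such that $f_\pm(\gamma z_i\pm z_j)=\gamma z_i$ on $E$, and each of whose difference quotients is $1-\alpha$ for some $\alpha$ with*

$$(3.4)\qquad-6\sigma^{k+4\ell}\le\alpha\le1+6\sigma^k .$$

PROOF OF LEMMA 3.2: Take two points of $E$ with $(\Delta z_i,\Delta z_j)\ne0$, and consider the first digit in coordinates $i$ and $j$ at which they differ. By (3.3), if that digit belongs to $i$, then
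$$|\Delta z_j|\le3\sigma^{k+4\ell}\,\gamma|\Delta z_i| .$$
If it belongs to $j$, then
$$\gamma|\Delta z_i|\le3\sigma^{3k-4\ell}|\Delta z_j|\le3\sigma^k|\Delta z_j| .$$
Both factors are at most $1/2$. Hence $\gamma\Delta z_i\pm\Delta z_j\neq0$, so $f_\pm$ is well defined on a compact set. The number
$$\alpha=\frac{\pm\Delta z_j}{\gamma\Delta z_i\pm\Delta z_j}$$
satisfies $|\alpha|\le6\sigma^{k+4\ell}$ in the first case, and $|1-\alpha|\le6\sigma^k$ in the second. Extend $f_\pm$ affinely across the gaps of its domain and by constants beyond the ends. This preserves (3.4). ∎

The unknowns are the $z_i$, one further scalar $\zeta$, and five scalars $x,u_+,u_-,v_+,v_-$ for each pair. Each pair contributes the five equations

$$(3.5)\qquad u_\pm=\gamma x\pm z_j,\qquad v_\pm=f_\pm(u_\pm),\qquad z_i-x=\varepsilon_\ell\,(2\gamma x-v_+-v_-).$$

Each index $i$ contributes the equation

$$(3.6)\qquad\sum_{\ell=1}^h w\sigma^{-\ell}\,[z_i-x]_{(i,\ell)}+\sum_{\ell=1}^h\sigma^{-\ell}\,[v_+-\gamma x]_{(i-\ell,\ell)}=\zeta,$$

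where the subscript names the pair to which $x$ and $v_+$ belong. There are $n=k+5kh$ equations in $n+1$ unknowns. They define $H$.

Every point of $E$ extends to a zero of $H$, by the linear rule

$$(3.7)\qquad\zeta=0,\qquad x=z_i,\qquad u_\pm=\gamma z_i\pm z_j,\qquad v_\pm=\gamma z_i .$$

Let $\mathbf A$ consist of the coefficient matrices obtained by replacing each equation $v_\pm=f_\pm(u_\pm)$ with $v_\pm=(1-\alpha_\pm)u_\pm$, where all the $\alpha_\pm$ range independently over (3.4). Each $\alpha_\pm$ occurs in only one entry. Thus $\mathbf A$ is an interval matrix, and $H$ has Jacobian in $\mathbf A$.

### 3.3 Elimination of the auxiliary unknowns.

The slopes $\alpha_+$ and $\alpha_-$ may disagree about which coordinate of a pair carries the leading digit. The last equation in (3.5) is designed to make such disagreement harmless. Whatever the slopes are, one of the two coordinates receives a large diagonal coefficient, one of the two couplings is negligible, and the other almost has a fixed sign.

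**LEMMA 3.3.** *For any $\alpha_\pm$ satisfying (3.4), the linearized equations (3.5) determine $x,u_\pm,v_\pm$ uniquely from $z_i$ and $z_j$. Moreover,*
$$w\sigma^{-\ell}(z_i-x)=pz_i+cz_j,\qquad\sigma^{-\ell}(v_+-\gamma x)=-gz_i+qz_j,$$
*where*

(a) $p\ge-24\vartheta\sigma^\ell$, $\ q\ge-6\sigma^{k-\ell}$, *and* $|c|\le w\sigma^{k-\ell}$;

(b) $g\ge-12\sigma^{3\ell}$ *and* $|g|\le w\sigma^\ell/\vartheta$;

(c) *either* $p\ge\frac12w\sigma^{-\ell}$ *or* $q\ge\frac12\sigma^{-\ell}$.

PROOF OF LEMMA 3.3: Put
$$a=\varepsilon_\ell\gamma\alpha_+,\qquad b=\varepsilon_\ell\gamma\alpha_-,\qquad t=1+a+b .$$
By (3.4), $a,b\ge-\nu$, where $\nu=6\vartheta\sigma^{2\ell}/w\le1/16$. In particular, $t\ge7/8$.

We have $\gamma x-v_\pm=\gamma\alpha_\pm x\mp(1-\alpha_\pm)z_j$. The last equation in (3.5) therefore becomes
$$t\,x=z_i-(a-b)z_j/\gamma .$$
This proves unique solvability. Substitution gives
$$p=w\sigma^{-\ell}\,\frac{a+b}t,\qquad c=w\sigma^{k-\ell}\,\frac{a-b}t,$$
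$$g=\frac{w\sigma^\ell}{\vartheta}\,\frac at,\qquad q=\sigma^{-\ell}\Bigl(1-\alpha_+\frac{1+2b}t\Bigr).$$
The bounds on $p$, $c$, and $g$ follow from
$$(a+b)/t\ge-4\nu,\qquad|a-b|\le t,\qquad-2\nu\le a/t\le1 .$$

For the bound on $q$, let $\bar\alpha=1+6\sigma^k$. We must show that $\alpha_+(1+2b)\le\bar\alpha t$. This is clear if $\alpha_+\le0$. If $\alpha_+>0$ and $b\le0$, the left side is at most $\bar\alpha(1+b)\le\bar\alpha t$. If $\alpha_+>0$ and $b>0$, it equals $\alpha_++\alpha_+b+\alpha_-a\le\bar\alpha t$.

Finally, suppose $p<\frac12w\sigma^{-\ell}$. Then $a+b<1$, so $a<9/8$. Since $\varepsilon_\ell\gamma\ge5$, we get $\alpha_+<9/40$. Also $0<(1+2b)/t\le2$. Hence $q>\frac12\sigma^{-\ell}$. ∎

### 3.4 Verification of the rank.

**LEMMA 3.4.** *The interval matrix $\mathbf A$ has full rank.*

PROOF OF LEMMA 3.4: Fix a member of $\mathbf A$, and eliminate the auxiliary unknowns by Lemma 3.3. There remain the $k$ equations (3.6), in the $z_i$ and $\zeta$. Suppose they are dependent, with multipliers $\psi_i$ normalized so that $\max|\psi_i|=1$. The column of $\zeta$ gives

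$$(3.8)\qquad\sum_i\psi_i=0 .$$

We will show that the other columns contradict (3.8).

Write $s^+=\max(s,0)$ and $s^-=\max(-s,0)$, and define
$$m_i=\sum_\ell\bigl(p_{i,\ell}^++q_{i-\ell,\ell}^+\bigr),\qquad\pi_i=\sum_\ell\bigl(p_{i,\ell}+q_{i-\ell,\ell}^+\bigr).$$
By (a), $\pi_i\ge m_i-24\vartheta\lambda=m_i-\frac14$. The column of $z_i$ gives

$$(3.9)\qquad\pi_i\psi_i=\sum_{\ell=1}^hg_{i,\ell}\,\psi_{i+\ell}+\xi_i,\qquad|\xi_i|\le\sum_{\ell=1}^h(6+w)\sigma^{k-\ell}\le\frac\kappa4\sigma^h .$$

Here $\xi_i$ collects the terms containing $c$ and $q^-$. By (b), we also have $\sum_\ell|g_{i,\ell}|\le\kappa/4$.

These estimates are invariant under cyclic shifts. We may thus label the indices $-h,\ldots,h$ in such a way that $m_0$ is the smallest of the $m_i$. Put
$$\mu_i=\max_{i\le j\le h}|\psi_j|,\qquad\mu_{h+1}=0 .$$

*Step 1: the multipliers after index $0$ are negligible.* For $i\neq0$, apply (c) to the pair joining $0$ and $i$. It gives $m_i=\max(m_0,m_i)\ge\frac12\sigma^{-|i|}$, and so

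$$(3.10)\qquad\pi_i\ge\tfrac14\sigma^{-|i|}.$$

In (3.9), the terms with $i+\ell\le h$ contribute at most $\frac\kappa4\mu_{i+1}$. The other terms contribute at most $\frac\kappa4\sigma^{h-i}$. Hence, whenever (3.10) holds,
$$\mu_i\le(1+\kappa\sigma^{|i|})\,\mu_{i+1}+2\kappa\sigma^h .$$
Iterating downward from $i=h$ yields $\mu_1\le\omega$.

If $m_0\ge1/2$, then (3.10) holds for $i=0$ as well. The iteration then continues to $i=-h$, and gives $1=\mu_{-h}\le\omega$, contrary to (3.1). Therefore $m_0<1/2$.

*Step 2: the multiplier $\psi_0$ is not small.* Let $i<0$. Since $m_0<1/2$, the second alternative in (c) fails for the pair $(i,|i|)$. Consequently,

$$(3.11)\qquad\pi_i\ge\tfrac14w\sigma^{-|i|}\qquad(i<0).$$

For $i<0$, all indices $i+\ell$ in (3.9) are at most $h$. Thus $|\psi_i|\le\kappa_0\sigma^{|i|}(\mu_{i+1}+\sigma^h)$, and so
$$\mu_i+\sigma^h\le(1+\kappa_0\sigma^{|i|})(\mu_{i+1}+\sigma^h).$$
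It follows that $1\le\Pi_0(\mu_0+\sigma^h)$. By (3.1), $\mu_0\ge3/(4\Pi_0)>\mu_1$. After changing all signs if necessary, we have
$$\psi_0\ge\frac3{4\Pi_0}.$$

*Step 3: the multipliers before index $0$ are almost nonnegative.* Put
$$\nu_i=\max_{i\le j\le h}\psi_j^-,\qquad\eta=\sigma^h+12\vartheta/w .$$
Then $\nu_0\le\omega$, and $\omega+\eta\le3/(8w)$ by (3.1). For $i<0$, (3.9) and (b) give
$$-\pi_i\psi_i\le\frac\kappa4\nu_{i+1}+12\lambda+\frac\kappa4\sigma^h .$$
By (3.11), therefore,
$$\psi_i^-\le\kappa_0\sigma^{|i|}(\nu_{i+1}+\eta).$$
As in Step 2, this implies $\nu_i+\eta\le\Pi_0(\omega+\eta)$ for all $i\le0$. Summing, and using the definition of $w$, we obtain
$$\sum_{i<0}\psi_i^-\le\kappa_0\lambda\Pi_0\cdot\frac3{8w}=\frac3{8\Pi_0}.$$

Finally, Step 1 gives $\sum_{i>0}|\psi_i|\le h\omega\le1/(8\Pi_0)$. Hence
$$\sum_i\psi_i\ge\frac1{\Pi_0}\Bigl(\frac34-\frac38-\frac18\Bigr)>0,$$
contradicting (3.8). ∎

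PROOF OF THEOREM 3.1: By Lemma 3.4, $H$ satisfies Assumption 2.1. By (3.7), $\mathbf Z$ contains an injective linear image of $E$, which gives the dimension bound at $0$. By (3.2), $n=k+5kh=O(d^8\log^8d)=O(d^9)$. ∎

## 4. THE CONSEQUENCES FOR STEP CONTROLS

Acceptance of a step in [10] implies that the interval Jacobian matrix of the corrector equations is *regular*, that is, all its members are nonsingular. No choice of predictor, Lipschitz corrector manifold, or preconditioner lets such steps pass the origin in our example.

**THEOREM 4.1.** *Let $H$ be as in Theorem 3.1. By a* verified step *we mean the image of a Lipschitz map $r:[0,\delta_0]\times\mathbf X\to\mathbf R^{n+1}$, where $\mathbf X\subset\mathbf R^n$ is a box with nonempty interior, such that all the maps $F_\delta=H(r(\delta,\cdot))$ have Jacobian in one regular interval matrix. Then finitely many verified steps cannot cover a neighborhood of $0$ in $\mathbf Z$.*

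PROOF OF THEOREM 4.1: Suppose $F_\delta(X)=F_{\delta'}(X')=0$. By regularity and the analogue of (2.1), there are constants $c$ and $c'$ with
$$|X-X'|\le c\,|F_\delta(X)-F_\delta(X')|=c\,|F_{\delta'}(X')-F_\delta(X')|\le c'|\delta-\delta'| .$$
The zeros in a verified step thus form a Lipschitz image of a subset of an interval. They have dimension at most $1$, whereas $d\ge2$. ∎

For smooth systems the arc is rectifiable, but it can be very long. This happens although the Jacobian matrix stays in a fixed compact set of full rank matrices.

**THEOREM 4.2.** *Let $d\ge2$, and let $\mathbf A$ be as in Section 3. There are $c>0$ and a ball with the following property. For every sufficiently large $m$, some $C^\infty$ map with Jacobian in $\mathbf A$ and second derivative bounded by $m$ has a solution arc of length at least $c\,m^{d-1}$ in that ball.*

PROOF OF THEOREM 4.2: The second derivative of $H_\epsilon$ is at most $c_3/\epsilon$ for some constant $c_3$. Take $\epsilon=c_3/m$. By (3.3) and (3.7), a fixed bounded part of $\mathbf Z$ contains at least a constant times $\epsilon^{-d}$ points with mutual distances greater than $4c_2\epsilon$.

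By Theorem 2.2, the solution arc of $H_\epsilon$ comes within $c_2\epsilon$ of each of these points. It is unbounded, so it has length at least $c_2\epsilon$ in each of the disjoint balls of radius $2c_2\epsilon$ about them. The total is at least a constant times $\epsilon^{1-d}$. ∎

Under the rank condition, solutions can be chosen to depend continuously on parameters [2]. Our last theorem shows that no Hölder exponent is valid in all dimensions.

**THEOREM 4.3.** *Let $0<\beta\le1$. There are an $n=O(\beta^{-9})$, a full rank interval matrix $\mathbf A'$, and a Lipschitz map $G:\mathbf R^{n+1}\times\mathbf R^2\to\mathbf R^n$ with $G(0,0)=0$, such that*

(i) *for every $P\in\mathbf R^2$, the map $G(\cdot,P)$ has Jacobian in $\mathbf A'$;*

(ii) *no $\beta$-Hölder function $X(P)$ satisfies $G(X(P),P)=0$ on a neighborhood of $P=0$.*

*In particular, $(X,P)\mapsto(G(X,P),P)$ satisfies Assumption 2.1, but has no $\beta$-Hölder right inverse near $0$.*

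PROOF OF THEOREM 4.3: Take $H$ from Theorem 3.1 with $d=2/\beta$. Apply Lemma 2.3 with $\rho=1$ to obtain $\tilde H$. Choose $V$ with $AV=0$ and $|V|=3$, and put
$$Q(X)=\sum_{j\in\mathbb Z}\bigl[\tilde H(X-jV)-AX\bigr],\qquad\hat H(X)=AX+Q(X).$$
The summands have disjoint supports. Hence $Q$ is bounded, Lipschitz, and $V$-periodic, and $\hat H$ has Jacobian in $\mathbf A'$.

The zero set $\hat{\mathbf Z}$ of $\hat H$ is an arc which is invariant under translation by $V$. It coincides with $\mathbf Z$ near $0$, so its dimension is at least $d$. The translates of any subarc with endpoints $Y$ and $Y-V$ cover $\hat{\mathbf Z}$. Every such subarc therefore has dimension at least $d$.

Choose disjoint discs $|P-P_j|\le2\rho_j$ which tend to $0$ and do not contain $0$. Let $\phi$ be the polar angle of $P-P_j$, and let
$$\chi_j(P)=\bigl(1-2\,\bigl|\,|P-P_j|/\rho_j-1\bigr|\,\bigr)^+ .$$
Define
$$G(X,P)=AX+\sum_j\chi_j(P)\,\rho_j\,Q\Bigl(\frac X{\rho_j}-\frac\phi{2\pi}V\Bigr).$$
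Periodicity makes each term well defined. The terms have disjoint supports, and their Lipschitz constants are bounded independently of $j$. Thus $G$ is Lipschitz, and (i) holds because $\mathbf A'$ is convex.

Suppose $X(P)$ were as excluded in (ii). Restrict it to a circle $|P-P_j|=\rho_j$ inside its domain. On this circle $\chi_j=1$, so
$$Y(\phi)=\frac{X(P)}{\rho_j}-\frac\phi{2\pi}V,\qquad0\le\phi\le2\pi,$$
is a $\beta$-Hölder path in $\hat{\mathbf Z}$. Since $Y(2\pi)=Y(0)-V$, its image contains a subarc of dimension at least $d=2/\beta$. But a $\beta$-Hölder image of an interval has dimension at most $1/\beta$ [8]. This proves (ii).

The map in the last assertion has a block triangular interval Jacobian matrix, whose diagonal blocks are $\mathbf A'$ and the identity. That interval matrix has full rank. A $\beta$-Hölder right inverse, evaluated at $(0,P)$, would contradict (ii). ∎

## 5. SUMMARY AND CONCLUSIONS

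For a Lipschitz system, full rank of the interval Jacobian matrix guarantees a single arc, and excludes path jumping over short distances. It does not guarantee a corrector manifold on which a step can be verified, a finite length, or any Hölder exponent independent of $n$. The requirement in [10] of a regular square corrector system thus demands strictly more than full rank, and it cannot always be met by changing the corrector manifold.

Let $d_n$ be the supremum of the dimensions of solution arcs under Assumption 2.1. Since trivial equations $y=0$ may be appended to a system, Theorem 3.1 and Theorem 2.4 give
$$c\,n^{1/9}\le d_n\le\lceil(n+1)/2\rceil$$
with an absolute constant $c>0$. We have not optimized the exponent $1/9$, and we have not determined the true rate of growth.
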